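# Distributional Lifting for Decision Trees of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Lange, Strassle, and Tan showed that a PAC learner for a distribution family $\mathcal D$ can be lifted to every distribution that a depth-$d$ decision tree splits into members of $\mathcal D$. Their lifter takes time $n^{O(d)}$, which can be exponential even when the tree has only $n+1$ leaves.

We prove a lifting theorem in which depth is replaced by *rank*, under the same assumptions. Trees with $s$ leaves and arbitrary depth are handled in time $n^{O(\log s)}$, and decision lists in polynomial time. If the coordinates of the base distributions have bounded bias, $\mathrm{poly}(s,n)$ random examples suffice. For general families we give a tradeoff between running time on one side and sample complexity and noise tolerance on the other, with the earlier theorem as one endpoint. We also prove blackbox lower bounds, tree by tree, showing that rank determines the exponent of the running time and that the tradeoff is necessary.

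## 1 Introduction

**Distribution-free and distribution-specific PAC learning.** A PAC learner [Val84] receives examples $(x,f(x))$ with $x\in\{\pm1\}^n$ and must predict $f$ on fresh points. Few concept classes are known to be efficiently learnable when the distribution of $x$ is arbitrary. Many more become learnable when it comes from a structured family, such as the product distributions.

**Distributional lifting.** A lifter takes a learner for such a family $\mathcal D$ and produces a learner for distributions $D^\star$ that are assembled from members of $\mathcal D$. Its usefulness depends on how its cost grows with the complexity of $D^\star$.

### 1.1 Prior work of [BLST25]

Blanc, Lange, Malik, and Tan [BLMT23] lifted uniform-distribution learners using conditional samples, and [KKVZ24] gave a replicable version. Blanc, Lange, Strassle, and Tan [BLST25] then handled arbitrary families using random examples alone. To our knowledge, theirs is the strongest lifter known at this level of generality. Call a decision tree a *decomposition* of $D^\star$ if conditioning $D^\star$ on any leaf gives a member of $\mathcal D$.

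**[BLST25]'s lifter.** *Suppose $\mathcal D$ is closed under restrictions and $\mathcal C$ is learnable under $\mathcal D$ in polynomial time. If $D^\star$ has a decomposition of depth $d$, then $\mathcal C$ is learnable under $D^\star$ in time $n^{O(d)}$ from $2^{O(d)}\,\mathrm{poly}(n)$ examples. A $c$-robust learner lifts to a $(2c+2)$-robust one.*

Here $c$-robust means that corrupting an $\eta$ fraction of the labeled distribution adds at most $c\eta$ to the error.

### 1.2 Downsides of [BLST25]'s lifter

1. **It pays for depth, even when there are few pieces.** Consider the decision list that reads $x_1,x_2,\dots$ until it sees a $1$. Give its $n+1$ leaves equal mass, spread uniformly within each leaf. Every decomposition of this distribution into product distributions has depth at least $n-2$, so the lifter takes exponential time. (Suppose the leaf of the all-$(-1)$ point has free coordinates $i<j<n$. Flipping $x_j$ changes that point's probability, but does not do so after $x_i$ is set to $1$. So the leaf is not a product distribution.)

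2. **Its subcube extension needs small codimension.** [BLST25] also treat partitions of the support into subcubes, but the codimension then appears in the exponent.

3. **It has no matching lower bound.** The lower bound in [BLST25] concerns learning the decomposition, which a lifter need not do.

## 2 This work

We measure trees by two parameters. A tree has *type $(d,r)$* if it is a leaf, or both of its subtrees have type $(d-1,r)$, or one has type $(d,r-1)$ and the other has type $(d,r)$. Negative parameters are not allowed.

Type $(d,0)$ means depth at most $d$. Type $(0,r)$ means *rank* at most $r$, in the sense of Ehrenfeucht and Haussler [EH89]. Rank is at most the logarithm of the number of leaves, and hence at most the depth. Decision lists have rank $1$.

> **Theorem 1** (Informal; see Theorems 4 and 5). Suppose $\mathcal D$ is closed under restrictions and $\mathcal C$ is learnable under $\mathcal D$ in polynomial time. If $D^\star$ has a decomposition of type $(d,r)$ with $s$ leaves, then $\mathcal C$ is learnable under $D^\star$ in time $n^{O(d+r)}\,\mathrm{poly}(n)$ from $s\binom{n}{\le r}\mathrm{poly}(n)$ examples. A $c$-robust learner lifts to a $(2c+2)\binom{n}{\le r}$-robust one.
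>
> In particular, every decomposition with $s$ leaves, whatever its depth, is handled in time $n^{O(\log s)}$. If $\mathcal D$ is balanced, this takes only $\mathrm{poly}(s,n)$ examples.

A family is *balanced* if, in each of its members, every nonconstant coordinate takes both values with probability $\Omega(1)$. Examples are the restrictions of bounded-bias product distributions and of bounded-width Ising models.

The case $r=0$ is the theorem quoted in Section 1.1, with a larger polynomial factor in the sample bound. In each of the following cases, the lifter of [BLST25] can take time exponential in $\min\{s,n\}$.

| Decomposition | Family | Time | Examples |
|---|---|---|---|
| decision list | any | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| $s$ leaves | any | $n^{O(\log s)}$ | $n^{O(\log s)}$ |
| $s$ leaves, any integer $k\ge1$ | any | $n^{O(ks^{1/k})}$ | $s\cdot n^{O(k)}$ |
| $s$ leaves | balanced | $n^{O(\log s)}$ | $\mathrm{poly}(s,n)$ |

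**The tradeoff is necessary.** One might hope to obtain the last row for all families, with a constant loss in robustness. No blackbox lifter can achieve either goal.

> **Theorem 2** (Informal; see Theorem 7 and Corollary 8.3). Fix any tree shape, and consider blackbox lifters for decompositions of that shape. If the shape has rank $k\le n^{o(1)}$, they need time $n^{\Omega(k)}$. If it does not have type $(d,r-1)$, where $1\le r\le d\le n^{o(1)}$, then those running in time $n^{o(d)}$ need $n^{(1-o(1))r}$ examples and fail at noise rate $n^{-(1-o(1))r}$.

**Subcube partitions of arbitrary codimension.** For balanced families, a second lifter loses only a constant factor in robustness and needs no tree.

> **Theorem 3** (Informal; see Theorem 6). If $\mathcal D$ is balanced, a polynomial-time learner with error $\varepsilon$ can be lifted over any partition of the support into $s$ subcubes. This takes time $n^{O(\log(s/\varepsilon))}$ and $\mathrm{poly}(s,n,1/\varepsilon)$ examples, and a $c$-robust learner lifts to a $(2c+O(1))$-robust one.

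### 2.1 Other related work

**Learning decision trees.** Our search combines the exhaustive recursion of [BLST25] with the recursion of [EH89], which learns rank-$r$ decision tree *functions* in time $n^{O(r)}$. Klivans and Servedio [KS06] gave a time–sample tradeoff for that problem using polynomial threshold functions. Our noise bound at $r=1$ parallels the elementary $O(n)$-approximation for agnostically learning disjunctions (see [ABS10]). Claim 6.6 is related to the result of Feldman, Kothari, and Vondrák [FKV13] that low-rank trees are close to shallow ones under the uniform distribution.

**Specific base families.** For mixtures of subcubes or product distributions, one can first learn the distribution [FOS08, CM19] and then the target, as in [BOW10]. This route is unavailable for general $\mathcal D$, whose members need not be learnable. Another line of work designs learners for correlated distributions directly; see [CGMV26].

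**Tools for Theorem 3.** Generating candidate subcubes from the literals shared by a few examples is an idea of De, Diakonikolas, and Servedio [DDS15]. We combine it with $\ell_1$ regression and threshold rounding as in [KKMS08].

## 3 Technical Overview

### 3.1 Quick overview of [BLST25]'s approach

Their lifter trains the base learner $A$ on every subcube of codimension $d$. It then finds the depth-$d$ tree whose leaf hypotheses do best on a test set. For deep trees there are too many subcubes to train on.

### 3.2 A first attempt and where it falls short

The algorithm of [EH89] looks for a literal under which the data can be fitted with rank $r-1$. It commits to that literal and continues on the other side. We could imitate it, declaring a subcube fitted when the hypothesis of $A$ passes a test there. Committing to a wrong literal is harmless because $\mathcal D$ is closed under restrictions.

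This suggests the right running time, but gives up the other two guarantees of [BLST25]. Wrong literals can cut even a depth-$d$ decomposition into $n^{\Omega(d)}$ pieces, each needing its own examples. Under noise, no literal may pass the test at all.

### 3.3 Our actual lifter

We replace the test by a nonnegative *cost*. The cost of a subcube is a fixed charge, plus the amount by which its test loss exceeds what $A$ would incur on clean data. A subcube inside a true leaf costs at most the charge plus the noise it contains. So a cheap tree is both small and accurate.

We search for a cheap tree using two moves. A *split* tries every variable. A *peel* tries every literal with a smaller budget and commits to the cheapest. The literal chosen may be wrong, but it costs no more than the right one, and what remains is no harder than before. The approximation ratio therefore satisfies Pascal's recurrence, which gives $\binom n{\le r}$.

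### 3.4 Balanced families and lower bounds

Under a balanced distribution, a peel removes either no mass or a constant fraction of it. Hence almost all the mass of a low-rank tree lies in few leaves, and only those need examples.

For the lower bounds, we show that a tree not of type $(d,r-1)$ contains the tree that reads bits until it has seen $r$ ones or $d+1$ minus-ones. Place this tree on hidden coordinates and make ones rare. Leaves of the first kind then have tiny mass, and leaves of the second kind are hard to guess.

## 4 Discussion and Future Work

Our lower bounds use an oracle as the base learner, so they leave room for lifters that exploit a particular family. A natural target is the family of *all* product distributions, which is not balanced. Theorem 1 handles it in time $n^{O(\log s)}$, but does not give polynomial sample complexity at that running time. It would also be interesting to remove $\varepsilon$ from the exponent in Theorem 3.

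## 5 Preliminaries

**Notation.** Throughout, $n\ge2$, $\varepsilon\in(0,1/2]$, $\log$ is base $2$, $z_+=\max\{z,0\}$, and $\binom n{\le r}=\sum_{j\le r}\binom nj\le(n+1)^r$.

A *subcube* $\rho\subseteq\{\pm1\}^n$ fixes some coordinates and leaves the others *free*. We write $\rho^{i\to v}=\{x\in\rho:x_i=v\}$. For a measure $Q$ on points or labeled examples, $Q(\rho)$ is the mass of the event $x\in\rho$, and $Q_\rho$ is the conditional distribution. We write $D_f$ for the law of $(x,f(x))$ with $x\sim D$, and $\mathrm{error}(h,Q)=\Pr_Q[h(x)\ne y]$.

**Learning theory basics.** A learner *$\varepsilon$-learns* $\mathcal C$ under $D$ if, for all $f\in\mathcal C$, its output on examples from $D_f$ satisfies $\mathbb E[\mathrm{error}(h,D_f)]\le\varepsilon$. It does so *$c$-robustly* if, on examples from any $Q$,
$$\mathbb E[\mathrm{error}(h,D_f)]\le\varepsilon+c\cdot \mathrm{TV}(Q,D_f).$$
The base learner $A$ uses $m\ge1$ examples. The number $t\ge m$ bounds its running time and the time to evaluate its hypotheses.

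**Restrictions.** A family $\mathcal D$ is *closed under restrictions* if $D_\rho\in\mathcal D$ whenever $D\in\mathcal D$ and $D(\rho)>0$. For $\beta\in(0,1/2]$, it is *$\beta$-balanced* if in addition $\Pr_D[x_i=1]\in\{0,1\}\cup[\beta,1-\beta]$ for all $D\in\mathcal D$ and all $i$.

**Decomposed distributions.** A decision tree on $\rho$ queries free coordinates of $\rho$, never twice on one path. Its leaves are subcubes that partition $\rho$, and its *size* is the number of leaves. A tree on $\{\pm1\}^n$ is a *decomposition* of $D^\star$ if $D^\star_\ell\in\mathcal D$ for each leaf $\ell$ of positive mass. For a function $\phi$ on subcubes, put $\phi(T)=\sum_{\ell\in T}\phi(\ell)$.

**Definition 5.1** (Type). No tree has type $(d,r)$ if $d<0$ or $r<0$. For $d,r\ge0$, a tree has type $(d,r)$ if it is a leaf, or if the two subtrees of its root satisfy one of the following.

- *Split:* both have type $(d-1,r)$.
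- *Peel:* one has type $(d,r-1)$ and the other has type $(d,r)$.

The *rank* of a tree is the least $r$ for which it has type $(0,r)$.

**Fact 5.2.** Let $T$ have type $(d,r)$, on a subcube with $k$ free coordinates.

1. $T$ also has types $(d+1,r)$ and $(d,r+1)$.
2. Fixing a coordinate turns $T$ into a tree of type $(d,r)$ whose leaves lie in distinct leaves of $T$.
3. $T$ has rank at most $d+r$ and size at most $2^d\binom k{\le r}$.

Moreover, a tree of size $s$ has rank at most $\log s$.

*Proof.* Each statement follows by induction on the tree. For (2), if the root queries the fixed coordinate, we keep one subtree, which has type $(d,r)$ by (1). Otherwise we restrict both subtrees. The size bound uses Pascal's rule at a peel. For the last statement, the smaller subtree has size at most $s/2$. ∎

Let $G_{a,b}$ be the tree shape that is a leaf if $a=0$ or $b=0$, and otherwise has subtrees $G_{a-1,b}$ and $G_{a,b-1}$. Its size is $\binom{a+b}a$. We define containment recursively. Every tree *contains* a leaf. A tree contains a shape with subtrees $G'$ and $G''$ if it has a node whose two subtrees contain $G'$ and $G''$ respectively, in either order.

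**Lemma 5.3.** For $a,b\ge0$, a tree that does not have type $(b-1,a-1)$ contains $G_{a,b}$. Consequently, every tree of size less than $\binom{d+r+2}{r+1}$ has type $(d,r)$.

*Proof.* We induct on $a+b$. The cases $a=0$ and $b=0$ are trivial. Otherwise, take a minimal subtree that does not have type $(b-1,a-1)$. It is not a leaf, and both of its subtrees do have this type.

Since the split condition fails, one subtree does not have type $(b-2,a-1)$, so it contains $G_{a,b-1}$. Since the peel condition fails, the other does not have type $(b-1,a-2)$, so it contains $G_{a-1,b}$. ∎

## 6 Our lifter for trees of arbitrary depth and its analysis

**Theorem 4.** Let $\mathcal D$ be closed under restrictions, and let $A$ $\varepsilon$-learn $\mathcal C$ under every $D\in\mathcal D$. Given $s,d,r$, put $\alpha=\binom n{\le r}$ and $W=s\alpha$. There is an algorithm that $14\varepsilon$-learns $\mathcal C$ under every $D^\star$ with a decomposition of type $(d,r)$ and size at most $s$. It uses
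$$O\!\left(W\cdot\frac{m\,(n+\log(1/\varepsilon))}{\varepsilon^2}\right)\text{ examples}\qquad\text{and}\qquad n^{O(d+r)}\,\mathrm{poly}(n,t,1/\varepsilon)\text{ time}.$$
If $\mathcal D$ is $\beta$-balanced, the same holds with $W=\min\{s\alpha,\ s(4/\beta)^{d+r}/\varepsilon\}$.

For $r=0$, this sample bound exceeds the formal bound of [BLST25] by a factor of at most $O((n+\log(1/\varepsilon))/\varepsilon)$.

**Corollary 6.1.** Up to factors of $\mathrm{poly}(n,t,1/\varepsilon)$:

1. Decompositions of size $s$ are handled in time $n^{O(\log s)}$. For $\beta$-balanced families this takes $s^{3+\log(1/\beta)}$ examples.
2. For every integer $k\ge1$, they are handled in time $n^{O(ks^{1/k})}$ with $s(n+1)^{k-1}$ examples.

*Proof.* For (1), take $d=0$ and $r=\lfloor\log s\rfloor$. For (2), take $r=k-1$ and $d=\lceil ks^{1/k}\rceil$. Then $\binom{d+r+2}{r+1}>(d/k)^k\ge s$, so Lemma 5.3 applies. ∎

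The algorithm has three further parameters: an allowed error rate $\theta\in[0,1]$, a mass threshold $\lambda\in(0,1)$, and a leaf charge $\sigma\ge0$. Let $K=\lceil C_0(n+\log(1/\varepsilon))/\varepsilon\rceil$ for a large absolute constant $C_0$.

> **$\mathrm{RankLearn}_A$.** Draw independent samples $S_{\rm train}$ of size $\lceil2Km/\lambda\rceil$ and $S_{\rm test}$ of size $\lceil K/\lambda\rceil$. Compute $T=\mathrm{Search}(\{\pm1\}^n,d,r)$. Output the hypothesis $H$ that agrees with $h_\ell$ on each leaf $\ell$ of $T$.
>
> The hypothesis $h_\rho$ and cost $\kappa(\rho)$ of a subcube are computed when first needed, and stored.
>
> **Training.** If at least $Km$ training examples lie in $\rho$, divide the first $Km$ into $K$ batches. Run $A$ on each batch to obtain $K$ *candidates*. Otherwise the only candidate is the constant $1$.
>
> **Testing.** Let $\widehat Q(\rho)$ be the fraction of $S_{\rm test}$ that lies in $\rho$. Let $\widehat{\rm loss}(\rho,h)$ be the fraction that lies in $\rho$ and is misclassified by $h$. Choose the candidate $h_\rho$ that minimizes $\widehat{\rm loss}(\rho,\cdot)$, and set
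> $$\overline Q(\rho)=\frac{\widehat Q(\rho)+\lambda}{1-\varepsilon},\qquad \kappa(\rho)=\sigma+\Big(\widehat{\rm loss}(\rho,h_\rho)-(\theta+2\varepsilon)\overline Q(\rho)-2\lambda\Big)_+.$$

> **$\mathrm{Search}(\rho,d,r)$.** Return a tree of least cost among the following.
>
> 1. **Stop.** The single leaf $\rho$.
> 2. **Split** (if $d\ge1$). For each free $i$, the tree with root $x_i$ and subtrees $\mathrm{Search}(\rho^{i\to\pm1},d-1,r)$.
> 3. **Peel** (if $r\ge1$ and some coordinate is free). Compute $T_{i,v}=\mathrm{Search}(\rho^{i\to v},d,r-1)$ for all free $i$ and $v\in\{\pm1\}$. For *one* pair $(i,v)$ minimizing $\kappa(T_{i,v})$, form the tree with root $x_i$ and subtrees $T_{i,v}$ and $\mathrm{Search}(\rho^{i\to-v},d,r)$.

For Theorem 4 we take $\theta=\varepsilon$ and $\lambda=\varepsilon/(11W)$. If $W=s\alpha$ we take $\sigma=11\lambda$ and call this the *general setting*. Otherwise we take $\sigma=0$ and call it the *balanced setting*.

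### 6.1 Time-efficiency of RankLearn

**Lemma 6.2.** With these parameters, RankLearn runs in time $n^{O(d+r)}\mathrm{poly}(n,t,1/\varepsilon)$.

*Proof.* Let $N_j$ be the largest total number of invocations of Search when $d+r\le j$, so $N_0=1$. An invocation makes at most $4n$ calls with smaller $d+r$. It makes at most one call with the same $(d,r)$, and that call has one fewer free coordinate. Hence $N_j\le(n+1)(1+4nN_{j-1})$, and $N_j\le n^{O(j)}$.

Each invocation computes one cost, in time $\mathrm{poly}(n,t,K,1/\lambda)$. By Fact 5.2 all trees involved have size at most $2^d\alpha$. We may also assume $s\le2^d\alpha$, so $W\le n^{O(d+r)}$. ∎

### 6.2 Correctness of RankLearn

We analyze the algorithm on an arbitrary distribution $Q$ of labeled examples, so that the analysis also covers noise. For $Q(\rho)>0$, let $\mathrm{err}_A(\rho)$ be the expectation of $\mathrm{error}(h,Q_\rho)$ when $h$ is the output of $A$ on $m$ examples from $Q_\rho$. Given a tree $T^\star$, call a subcube *pure* if it lies inside a leaf of $T^\star$.

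**Lemma 6.3** (Correctness). Let $T^\star$ have type $(d,r)$ and size at most $s$. Let $\nu$ be a nonnegative measure of total mass $|\nu|$. Suppose that every pure $\rho$ with $Q(\rho)>0$ satisfies
$$Q(\rho)\,\mathrm{err}_A(\rho)\le\theta\,Q(\rho)+\nu(\rho).\tag{1}$$
Then with probability at least $1-\varepsilon$,
$$\mathrm{error}(H,Q)\le\theta+11\varepsilon+\alpha|\nu|+R,\qquad\text{where}\quad R=\alpha s\sigma+\sum_{\ell\in T}\big(\min\{11\lambda,Q(\ell)\}-\sigma\big).$$

We first show that Search finds a cheap tree, and then that costs reflect true error.

**Claim 6.4** (Search approximately minimizes cost). Let $\rho$ have $k$ free coordinates, and let $T^\star$ be a tree of type $(d,r)$ on $\rho$. Let $\phi\ge0$ be a function on subcubes that is monotone under inclusion, with $\kappa(\pi)\le\phi(\pi)$ for every pure $\pi$. Then $\mathrm{Search}(\rho,d,r)$ has type $(d,r)$ and cost at most $\binom k{\le r}\phi(T^\star)$.

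*Proof.* The type is immediate from the construction. For the cost we induct on $k$. If $T^\star$ is a leaf, as it must be when $k=0$, the Stop option costs at most $\phi(T^\star)$.

Suppose the root $x_j$ of $T^\star$ is a split, with subtrees $T'$ and $T''$. By induction, the Split option for $j$ costs at most
$$\binom{k-1}{\le r}\big(\phi(T')+\phi(T'')\big)\le\binom k{\le r}\phi(T^\star).$$

Suppose instead that the root $x_j$ is a peel, with a subtree $T'$ of type $(d,r-1)$ on the side $x_j=w$. Let $(i,v)$ be the pair chosen by Search. By minimality and induction,
$$\kappa(T_{i,v})\le\kappa(T_{j,w})\le\binom{k-1}{\le r-1}\phi(T')\le\binom{k-1}{\le r-1}\phi(T^\star).$$
Let $T''$ be obtained from $T^\star$ by fixing $x_i=-v$. By Fact 5.2 it has type $(d,r)$, and its leaves lie in distinct leaves of $T^\star$. So subcubes pure for $T''$ are pure for $T^\star$, and $\phi(T'')\le\phi(T^\star)$. By induction, $\mathrm{Search}(\rho^{i\to-v},d,r)$ costs at most $\binom{k-1}{\le r}\phi(T^\star)$. Adding the two bounds and using Pascal's rule proves the claim. ∎

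Write $\mathrm{loss}(\rho,h)=\Pr_Q[x\in\rho\text{ and }h(x)\ne y]$.

**Claim 6.5** (Costs reflect true loss). Assume (1). With probability at least $1-\varepsilon$, both of the following hold.

- (a) Every pure $\rho$ has $\kappa(\rho)\le\sigma+\nu(\rho)$.
- (b) Every $\rho$ has $\mathrm{loss}(\rho,h_\rho)\le\kappa(\rho)-\sigma+(\theta+11\varepsilon)Q(\rho)+\min\{11\lambda,Q(\rho)\}$.

*Proof.* The subcubes that Search visits depend on the samples. We therefore imagine that candidates are computed in advance for all $3^n$ subcubes. This does not change the distribution of the output.

Fix $\rho$ with $Q(\rho)\ge\lambda$. By a Chernoff bound, it receives at least $Km$ training examples except with probability $e^{-Km/4}$. Given this, the batches are independent samples from $Q_\rho$. By Markov's inequality, each candidate has error above $\mathrm{err}_A(\rho)+\varepsilon$ under $Q_\rho$ with probability at most $1/(1+\varepsilon)$. All $K$ do so with probability at most $e^{-K\varepsilon/2}$.

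Now fix all candidates, which are independent of $S_{\rm test}$. For any $\rho$, put $\delta=\varepsilon Q(\rho)+\lambda$. An event of probability at most $Q(\rho)\le\delta/\varepsilon$ has, by Bernstein's inequality, empirical frequency within $\delta$ of its probability, except with probability
$$2\exp\!\left(-\frac{|S_{\rm test}|\,\delta^2}{2\delta/\varepsilon+2\delta/3}\right)\le2e^{-K\varepsilon/3}.$$
We apply this to $\widehat Q(\rho)$ and to $\widehat{\rm loss}(\rho,h)$ for each candidate $h$. There are at most $3^n(K+1)$ such estimates. For large $C_0$, all the failure probabilities above sum to at most $\varepsilon$. Assume that no failure occurs. Then every $\rho$ satisfies
$$Q(\rho)\le\overline Q(\rho)\le(1+4\varepsilon)Q(\rho)+4\lambda.\tag{2}$$

For (a), some candidate has loss at most $(\theta+\varepsilon)Q(\rho)+\nu(\rho)+\lambda$. This follows from (1) if $Q(\rho)\ge\lambda$, and is trivial otherwise. Hence
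$$\widehat{\rm loss}(\rho,h_\rho)\le(\theta+2\varepsilon)Q(\rho)+\nu(\rho)+2\lambda,$$
and (a) follows from the first inequality in (2).

For (b), we use the definition of $\kappa$, then (2) and $\theta+2\varepsilon\le2$:
$$\begin{aligned}\mathrm{loss}(\rho,h_\rho)&\le\kappa(\rho)-\sigma+(\theta+2\varepsilon)\overline Q(\rho)+\varepsilon Q(\rho)+3\lambda\\&\le\kappa(\rho)-\sigma+(\theta+11\varepsilon)Q(\rho)+11\lambda.\end{aligned}$$
Since also $\mathrm{loss}(\rho,h_\rho)\le Q(\rho)$ and $\kappa(\rho)\ge\sigma$, we may replace $11\lambda$ by $\min\{11\lambda,Q(\rho)\}$. ∎

*Proof of Lemma 6.3.* By (a), Claim 6.4 applies with $\phi(\rho)=\sigma+\nu(\rho)$. It gives $\kappa(T)\le\alpha(s\sigma+|\nu|)$. Now sum (b) over the leaves of $T$. ∎

It remains to bound $R$. In the balanced setting we use the following claim.

**Claim 6.6** (Low-rank trees have few significant leaves). Let $\mathcal D$ be $\beta$-balanced, let $D\in\mathcal D$ be supported in $\rho$, and let $T$ be a tree on $\rho$ of rank at most $k$. Then $\sum_{\ell\in T}\sqrt{D(\ell)}\le\Gamma^k$, where $\Gamma=2/\sqrt\beta$.

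*Proof.* We induct on $T$. A leaf gives the sum $1$. Otherwise one subtree has rank at most $k-1$; let $p$ be its mass. Either $p=0$ or $p\ge\beta$, so $\sqrt p\le p\Gamma/2$. Apply induction to the conditional distribution on each side of positive mass. The sum is at most
$$\sqrt p\,\Gamma^{k-1}+\sqrt{1-p}\;\Gamma^k\le\frac p2\,\Gamma^k+\Big(1-\frac p2\Big)\Gamma^k=\Gamma^k.\qquad∎$$

*Proof of Theorem 4.* Take $Q=D^\star_f$, and let $T^\star$ be the decomposition. By closure under restrictions, $D^\star_\rho\in\mathcal D$ for every pure $\rho$ of positive mass. So (1) holds with $\theta=\varepsilon$ and $\nu=0$.

In the general setting, $R\le11\alpha s\lambda=\varepsilon$.

In the balanced setting, write $D^\star=\sum_jw_jD_j$ as a mixture of at most $s$ members of $\mathcal D$. The tree $T$ has rank at most $d+r$. By $\min\{y,z\}\le\sqrt{yz}$, subadditivity of the square root, Claim 6.6, and Cauchy–Schwarz,
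$$\sum_{\ell\in T}\min\{11\lambda,D^\star(\ell)\}\le\sqrt{11\lambda}\sum_j\sqrt{w_j}\sum_{\ell\in T}\sqrt{D_j(\ell)}\le\sqrt{11\lambda s(4/\beta)^{d+r}}=\varepsilon.\tag{3}$$

Thus $R\le\varepsilon$ in both settings. By Lemma 6.3 the error is at most $13\varepsilon$ with probability at least $1-\varepsilon$, so its expectation is at most $14\varepsilon$. The number of examples is $O(Km/\lambda)$, and Lemma 6.2 bounds the time. ∎

### 6.3 Noise tolerance

**Theorem 5.** If $A$ in Theorem 4 is $c$-robust, then the same algorithm $(2c+2)\alpha$-robustly $15\varepsilon$-learns $\mathcal C$ under $D^\star$.

Let $P=D^\star_f$, and let the examples come from $Q$ with $\mathrm{TV}(P,Q)=\eta$. The measures $\nu^+=(Q-P)_+$ and $\nu^-=(P-Q)_+$ each have mass $\eta$. Put
$$\nu=(c+1)\nu^++(c+\varepsilon)\nu^-,\qquad\text{so that}\qquad|\nu|=(2c+1+\varepsilon)\eta.$$

**Claim 6.7.** Suppose $Q(\rho)>0$, and either $P(\rho)=0$ or $D^\star_\rho\in\mathcal D$. Then $Q(\rho)\,\mathrm{err}_A(\rho)\le\varepsilon Q(\rho)+\nu(\rho)$.

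*Proof.* If $P(\rho)=0$, then $Q(\rho)=\nu^+(\rho)$ and we are done. Otherwise, summing over labeled examples $z$ in $\rho$,
$$P(\rho)\,\mathrm{TV}(P_\rho,Q_\rho)\le\tfrac12\sum_z|P(z)-Q(z)|+\tfrac12|P(\rho)-Q(\rho)|\le\nu^+(\rho)+\nu^-(\rho).$$
Since $Q\le P+\nu^+$, robustness of $A$ gives
$$Q(\rho)\,\mathrm{err}_A(\rho)\le\nu^+(\rho)+P(\rho)\big(\varepsilon+c\,\mathrm{TV}(P_\rho,Q_\rho)\big).$$
Combine these two bounds with $P(\rho)\le Q(\rho)+\nu^-(\rho)$. ∎

*Proof of Theorem 5.* We may assume $\alpha\eta\le1$, since otherwise the bound is trivial. Claim 6.7 gives (1), with $\alpha|\nu|\le(2c+1)\alpha\eta+\varepsilon$.

In the general setting, $R\le\varepsilon$. In the balanced setting, (3) and $Q\le P+\nu^+$ give $R\le\varepsilon+\eta$. That setting is used only when $r\ge1$, and then $\alpha\ge2$. So in both settings $R+\eta\le\varepsilon+\alpha\eta$. Since $\mathrm{error}(H,P)\le\mathrm{error}(H,Q)+\eta$, Lemma 6.3 yields
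$$\mathbb E[\mathrm{error}(H,P)]\le15\varepsilon+(2c+2)\alpha\eta.\qquad∎$$

**Random classification noise.** In this model the error does not grow with $\alpha$. Suppose $A$ $\varepsilon$-learns when labels are flipped independently at a known rate $\xi<1/2$. Then $\mathrm{error}(h,Q)=\xi+(1-2\xi)\,\mathrm{error}(h,P)$, and likewise on each subcube. So (1) holds with $\theta=\xi+\varepsilon$ and $\nu=0$. With this $\theta$, RankLearn has expected error at most $14\varepsilon/(1-2\xi)$ under $P$.

## 7 Lifting learners over subcube partitions of arbitrary codimension

A *subcube decomposition* of $D^\star$ is a collection of disjoint subcubes, called *pieces*, that have positive mass, cover the support, and satisfy $D^\star_\rho\in\mathcal D$. We place no bound on their codimension.

**Theorem 6.** Let $\mathcal D$ be $\beta$-balanced, and let $A$ $\varepsilon$-learn $\mathcal C$ under every $D\in\mathcal D$. There is an algorithm that $O(\varepsilon)$-learns $\mathcal C$ under every $D^\star$ with a subcube decomposition into at most $s$ pieces. It uses $\mathrm{poly}(s,m,\log n,1/\beta,1/\varepsilon)$ examples and $n^{O(\log(s/\varepsilon)/\beta)}\,\mathrm{poly}(t)$ time. If $A$ is $c$-robust, the algorithm is $(2c+3+4/\beta)$-robust.

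We use the standard Rademacher bound for $\ell_1$-bounded linear predictors.

**Fact 7.1** ([SB14, Chapter 26]). Fix $u_1,\dots,u_N:\{\pm1\}^n\to[-1,1]$. Let $\widehat w$ minimize the average of $|y-\sum_jw_ju_j(x)|$ on $M$ i.i.d. examples, subject to $\|w\|_1\le s$. The expected population loss of $\widehat w$ exceeds the least population loss over this ball by $O(s\sqrt{\log(2N)/M})$.

The *span* of a set of points is the smallest subcube containing them. Put $k=\lceil(4/\beta)\ln(4n)\rceil$ and $L=\lceil4\log(2s/\varepsilon)\rceil$.

> **$\mathrm{SpanLearn}_A$.**
>
> 1. Draw $M_0=\lceil4kLs/\varepsilon\rceil$ examples. Let $\mathcal R$ be the set of spans of $k$ of them.
> 2. Draw $\lceil4mLs/\varepsilon\rceil$ fresh examples. For each $\rho\in\mathcal R$, let $h_\rho$ be the output of $A$ on the first $m$ that lie in $\rho$, or the constant $1$ if there are too few.
> 3. Let $g_w(x)=\sum_{\rho\in\mathcal R}w_\rho\mathbf 1[x\in\rho]\,h_\rho(x)$. On $\lceil s^2\log(2|\mathcal R|)/\varepsilon^2\rceil$ fresh examples, use linear programming to find $\widehat w$ minimizing the average of $|y-g_w(x)|$ subject to $\|w\|_1\le s$.
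> 4. Draw $\tau$ uniformly from $[-1,1]$ and output $H=\mathrm{sign}(g_{\widehat w}-\tau)$.

*Proof of Theorem 6.* We have $|\mathcal R|\le(eM_0/k)^k=(s/\varepsilon)^{O(k)}$, which gives the resource bounds. We use $P,Q,\eta,\nu^\pm,\nu$ from Section 6.3. If $A$ is not assumed robust, take $Q=P$ and $\nu=0$.

Shrink each piece to the span of the support of $D^\star$ within it. This preserves the decomposition. Each free coordinate of a piece now takes each value with conditional probability at least $\beta$.

Call a piece *good* if $P(\rho)\ge\varepsilon/s$ and $\nu^+(\rho)+\nu^-(\rho)\le\beta P(\rho)/2$. The other pieces have total $P$-mass at most $\varepsilon+4\eta/\beta$. A good piece satisfies $P(\rho)/2\le Q(\rho)\le2P(\rho)$, and each of its free coordinates takes each value with $Q_\rho$-probability at least $\beta/4$. So $k$ examples from $Q_\rho$ span $\rho$ with probability at least $1-2ne^{-\beta k/4}\ge1/2$.

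By a Chernoff bound, a good piece receives $kL$ examples in Step 1 except with probability $e^{-kL/4}\le\varepsilon/(2s)$. Given this, one of $L$ disjoint groups of $k$ examples spans it, except with probability $2^{-L}\le\varepsilon/(2s)$. Similarly, it receives $m$ examples in Step 2 except with probability $\varepsilon/(2s)$. Let $E$ be the event that all of this happens for every good piece. Then $\Pr[E]\ge1-2\varepsilon$.

On $E$, the indicator vector $w^\star$ of the good pieces is feasible in Step 3. Since the pieces are disjoint,
$$\tfrac12\,\mathbb E_Q|y-g_{w^\star}(x)|\le\Big(\varepsilon+\frac{4\eta}\beta+\eta\Big)+\sum_{\rho\text{ good}}\mathrm{loss}(\rho,h_\rho).$$
By Claim 6.7, the last sum multiplied by $\mathbf 1_E$ has expectation at most $\varepsilon+|\nu|$. By Fact 7.1, using $\widehat w$ in place of $w^\star$ adds $O(\varepsilon)$ in expectation.

Finally, $\Pr_\tau[H(x)\ne y]\le|y-g_{\widehat w}(x)|/2$ for every $(x,y)$, and passing from $Q$ to $P$ adds at most $\eta$. The expected error is therefore at most $O(\varepsilon)+(2c+3+4/\beta)\eta$. ∎

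## 8 Limitations of blackbox lifters

A *blackbox lifter* receives the numerical parameters, random examples, and an oracle for $A$. It may call the oracle on any list of $m$ labeled examples, including fabricated ones, and it receives the full truth table of the hypothesis. It is not told $\mathcal C$ or $\mathcal D$, and its computation is unrestricted. Our lifters and those of [BLST25] are blackbox.

**Theorem 7.** Let $1\le a\le b$ be integers, let $p\in(0,1/2]$, and suppose $B=pn/(1000\,b\ln n)\ge1$. There is a distribution over instances $(f,\mathcal D,A,D^\star)$, with $\mathcal C=\{f\}$, in which:

- $\mathcal D$ is $p$-balanced, and $D^\star$ has a decomposition of shape $G_{a,b}$;
- $A$ $(16/p+2)$-robustly $\varepsilon$-learns $\mathcal C$ under $\mathcal D$, using $m=O(n/(p\varepsilon))$ examples.

Any blackbox lifter that draws $M\le B^b$ examples and makes at most $B^b$ calls has expected error at least $0.4$ in each of the following cases.

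- (i) The examples are noiseless and $M\le p^{-a}$.
- (ii) The examples come from a suitable $Q$ with $\mathrm{TV}(Q,D^\star_f)\le(2bp)^a$.

### 8.1 The hard instances

Under $D^\star$, the coordinates are independent and each equals $1$ with probability $p$. Let $J$ be a uniformly random sequence of $a+b-1$ distinct coordinates. The tree $T_J$ reads them in order until it has seen $a$ ones or $b$ minus-ones. It has shape $G_{a,b}$. Call leaves of the first kind *rare* and leaves of the second kind *common*.

Let $\mathcal D$ consist of the distributions $D^\star_\rho$ with $\rho$ inside a leaf of $T_J$. This family is $p$-balanced. Let $f$ be a uniformly random function, independent of $J$.

Put $\zeta=p/16$, $m_0=\lceil2n/\zeta\rceil$, and $m=\lceil(m_0+1)/\varepsilon\rceil$. An example $(x,y)$ is *bad for* a leaf $\ell$ if $x\notin\ell$ or $y\ne f(x)$. Given a list, let $U$ be its set of distinct labeled examples, and let $\mathrm{bad}_\ell(U)$ count those that are bad for $\ell$. The list *unlocks* $A$ through $\ell$ if
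$$|U|\ge m_0+\mathrm{bad}_\ell(U)/\zeta.$$
If this holds for some leaf, $A$ returns $f$. Otherwise $A$ *memorizes*: it gives each point the label of its first occurrence in the list, and gives unseen points the label $1$.

**Lemma 8.1.** $A$ $(1/\zeta+2)$-robustly $\varepsilon$-learns $\{f\}$ under every $D\in\mathcal D$.

*Proof.* Let $D$ be supported in the leaf $\ell$, and let $\mathrm{TV}(Q,D_f)=\eta$. Draw $m+1$ examples from $Q$, and let $Y$ count those bad for $\ell$. Then $\mathbb E[Y]\le(m+1)\eta$.

Call an index *exposed* if its point occurs only once and the other $m$ examples do not unlock $A$. If some index is exposed, then the other $m$ examples have fewer than $m_0+Y/\zeta$ distinct members. So there are always at most $m_0+1+Y/\zeta$ exposed indices. By symmetry, the last index is exposed with probability at most $\varepsilon+\eta/\zeta$.

Run $A$ on the first $m$ examples, and let $x$ be the last point. If the last index is not exposed, then $h(x)\ne f(x)$ only if $x$ occurs earlier and its first occurrence is mislabeled. Given all the points, this has probability at most $\Pr_Q[y\ne f(x)\mid x]$, whose average is at most $\eta$. Replacing the distribution of the test point by $D$ adds at most $\eta$. ∎

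### 8.2 The lifter cannot unlock the base learner

The lifter's examples are $(x,g(x))$ with $x\sim D^\star$. In case (i), $g=f$. In case (ii), $g$ agrees with $f$ on common leaves and takes fresh uniform values on rare leaves. The rare leaves have total mass at most $\binom{a+b-1}ap^a\le(2bp)^a$, as required.

Let $X$ be the set of sampled points, and let $V$ consist of the examples and the lifter's coins. In both cases $V$ is independent of $J$. Given $(V,J)$, the values of $f$ are independent and uniform on the *hidden* points. These are the points outside $X$ and, in case (ii), also all points in rare leaves.

In the *dry run*, every call is answered by memorizing. The dry run is determined by $V$. It agrees with the real run unless one of its calls unlocks $A$.

**Lemma 8.2.** The probability that some call of the dry run unlocks $A$ is at most $0.04$.

*Proof.* The assumption $B\ge1$ gives $n>1000$ and $M\le B^b\le n^b\le e^{pn/1000}$. Put $u=\lceil8b\ln n/p\rceil\le9b\ln n/p$. We use two properties of $X$.

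- (E1) For each set $Z$ of $u$ coordinates, fewer than $n$ points of $X$ have at most $pu/2$ ones in $Z$.
- (E2) In case (i), for each set of $a$ coordinates, fewer than $n$ points of $X$ equal $1$ on all of them.

For a fixed set, a single draw meets the condition in (E1) with probability at most $e^{-pu/8}\le1/M$. It meets the condition in (E2) with probability $p^a\le1/M$. An event of probability at most $1/M$ occurs in $n$ of the $M$ draws with probability at most $\binom MnM^{-n}\le1/n!$. So both properties hold except with probability $2^{n+1}/n!$. Fix such a $V$.

We also use the following observation. Let $U'$ be a set of labeled examples on hidden points, determined by $(V,J)$. Then
$$\Pr\big[\text{at most a quarter of }U'\text{ is mislabeled}\ \big|\ V,J\big]\le e^{-|U'|/8}.\tag{4}$$
Indeed, points that appear with both labels contribute exactly one mistake for their two examples, and Hoeffding's inequality applies to the rest.

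Fix a call with set $U$. Unlocking through $\ell$ requires $|U|\ge m_0\ge64n$ and $\mathrm{bad}_\ell(U)\le\zeta|U|$. So assume $|U|\ge m_0$, and let $F\subseteq U$ be the examples whose points are outside $X$.

*Many fabricated examples.* If $|F|\ge4\zeta|U|$, then $|F|\ge8n$. By (4), the call unlocks $A$ with probability at most $e^{-n}$. From now on assume $|F|<4\zeta|U|\le|U|/8$.

*Rare leaves.* In case (i), unlocking through a rare leaf $\ell$ requires at least $(1-5\zeta)|U|\ge n$ correctly labeled examples with points in $X\cap\ell$. These points are distinct, contradicting (E2).

In case (ii), let $U'$ be the examples of $U$ that lie in rare leaves. Unlocking through a rare leaf requires $|U'|\ge(1-\zeta)|U|\ge8n$, with at most $\zeta|U|\le|U'|/4$ of them mislabeled. By (4), this has probability at most $e^{-n}$.

*Common leaves.* Let $Z(U)$ be the set of coordinates that equal $1$ in at most $\zeta|U|$ examples of $U$. Unlocking through a common leaf requires $b$ entries of $J$ to lie in $Z(U)$.

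We claim that $|Z(U)|<u$. Otherwise take $Z\subseteq Z(U)$ of size $u$. On average, an example of $U$ has at most $pu/16$ ones in $Z$. By Markov's inequality, at least $7|U|/8$ examples have at most $pu/2$ ones there. At least $3|U|/4$ of these are outside $F$. They give at least $3|U|/8\ge n$ distinct points of $X$, contradicting (E1).

Since $J$ is independent of $U$, the call unlocks $A$ through a common leaf with probability at most
$$\binom{a+b-1}b\Big(\frac un\Big)^b\le\Big(\frac{4u}n\Big)^b\le\Big(\frac{0.036}B\Big)^b.$$
A union bound over the calls gives a total of at most $2^{n+1}/n!+B^be^{-n}+0.036<0.04$. ∎

*Proof of Theorem 7.* The output of the dry run is determined by $V$, so it errs with probability $1/2$ at each point outside $X$. Also $D^\star(X)\le M(1-p)^n\le e^{-0.999pn}<0.01$. By Lemma 8.2, the real run has expected error at least $0.495-0.04>0.4$. Lemma 8.1 gives the stated properties of $A$. ∎

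### 8.3 Consequences for every tree shape

**Corollary 8.3.** Fix $\gamma\in(0,1)$, let $n$ be sufficiently large, and let $T$ be any tree shape of depth at most $n$. Consider blackbox lifters that achieve expected error below $0.4$ for decompositions of shape $T$ on $2n$ variables. The following hold even when the base learner has $m=O(n^2/\varepsilon)$ and $c=O(n)$.

1. Suppose $1\le r\le d+1\le n^{\gamma/8}$ and $T$ does not have type $(d,r-1)$. A lifter limited to $n^{\gamma(d+1)/4}$ examples and calls must draw more than $n^{(1-\gamma)r}$ examples, and cannot tolerate noise rate $n^{-(1-\gamma)r}$.
2. If $T$ has rank $k$ with $1\le k\le n^{1/16}$, every lifter uses more than $n^{k/16}$ examples or calls.

*Proof.* We first extend Theorem 7 to any $T$ that contains $G_{a,b}$. Add $n$ variables that always equal $1$ under $D^\star$ and that $f$ and $A$ ignore. Label the branching nodes of the copy of $G_{a,b}$ as in $T_J$. Label each other internal node by the extra variable indexed by its depth, with the $1$-edge leading toward the next branching node of the copy if there is one. The leaves of positive mass then correspond to the leaves of $T_J$. A lifter for these instances gives a lifter for the original ones with the same resources.

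For (1), Lemma 5.3 shows that $T$ contains $G_{a,b}$ with $a=r$ and $b=d+1$. Take $p=n^{-1+\gamma/2}$. For large $n$ we have $B\ge n^{\gamma/4}$ and $p\le2bp\le n^{-(1-\gamma)}$, so Theorem 7 applies.

For (2), let $j=\lceil k/2\rceil$. Since $2j-2<k$, Fact 5.2 shows that $T$ does not have type $(j-1,j-1)$. Apply (1) with $\gamma=1/2$ and $r=d+1=j$. ∎

Finally, take $a$ to be any constant, $b=\lfloor n^{1/(16a)}\rfloor$, and $p=n^{-3/4}$ in Theorem 7. For large $n$ the tree $G_{a,b}$ has at most $n$ leaves, and a lifter with at most $n^{3a/4}$ examples needs $2^{n^{\Omega(1/a)}}$ calls. So for trees of size $n$ and general families, a sample budget of $n^{\Theta(a)}$ requires time $2^{n^{\Omega(1/a)}}$ of any blackbox lifter, while Corollary 6.1 achieves $2^{n^{O(1/a)}}$.
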